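\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\HK}{\mathsf{H}\mathbf{K}}
\newcommand{\agt}{\mathtt{agt}}
\newcommand{\obj}{\mathtt{obj}}
\newcommand{\agtobj}{\mathtt{agt\_or\_obj}}
\newcommand{\ax}[1]{\mathsf{#1}}

\title{A Truth-table Proof of the Semantic Incompleteness of\\
Liberman et al.'s System for Term-modal Logic $\mathbf{K}$\\
with Equality and Non-rigid Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Sawasaki's theorem that the Hilbert-style
system $\HK$ of Liberman, Achen and Rendsvig is semantically incomplete: if the
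signature has a constant $c$ and a unary relation symbol $P$ applicable to $c$
and to the variable $x$, then $x=c\to(P(x)\to P(c))$ is valid but unprovable.
The original proof develops a non-standard Kripke semantics. Ours uses a single
two-valued truth assignment. We ignore quantifiers and modal operators, and
make every atomic formula true except $P(c)$ and the equations between
variables of different types. All theorems of $\HK$ are then true, and the
formula above is false.
\end{abstract}

\section{Introduction}

This paper gives a short proof that the Hilbert-style system $\HK$ of Liberman,
Achen and Rendsvig~\cite{LAR} is semantically incomplete. The system belongs to
term-modal logic, which goes back to Thalmann~\cite{Thalmann} and Fitting et
al.~\cite{FTV}, and in which first-order terms serve as the indices of modal
operators. The version in~\cite{LAR} was designed for epistemic planning. It
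has equality and two types of individuals, agents and objects, and its
constants and function symbols may change their meanings from world to world.

The incompleteness was discovered by Sawasaki~\cite[Theorem~2 and
Corollary~1]{Saw1}. He showed that
\begin{equation}\label{eq:target}
x=c\to(P(x)\to P(c))
\end{equation}
is valid but not provable in $\HK$, where the variable $x$ and the constant $c$
have the same type and $P$ applies to both agents and objects. For this he
defines a new class of Kripke models, in which the denotation of a term depends
on the extension of the relation symbol applied to it. He constructs a
countermodel in this class, proves substitution lemmas for terms and for
formulas, and verifies soundness, with a further induction for the axiom of
substitution of identicals. His later article~\cite{Saw2} applies the same
method to some expansions of $\HK$. We know of no other proof.

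We take from Sawasaki the formula~\eqref{eq:target}, the diagnosis that the
axioms substitute only variables, and the plan of refuting the formula under an
unintended interpretation. We show that a classical truth assignment is enough
for this plan, so that the unprovability argument needs no worlds, domains,
valuations or denotations of terms. The assignment disregards quantifiers and
modal operators. Both devices are old: the first is used in the classical
consistency proof for the predicate calculus~\cite{HA}, and the second is the
PC-transform of modal logic~\cite{HC}. What we add is a choice of values for
the atomic formulas that satisfies $\HK$ and refutes~\eqref{eq:target}. The
proof uses no earlier result, not even the soundness of $\HK$ for its intended
semantics.

Section~\ref{sec:system} recalls the language, its semantics and the system
$\HK$. Section~\ref{sec:proof} contains the proof, followed by three remarks
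that it does not depend on.

\section{Syntax, Semantics and the System $\HK$}\label{sec:system}

We use the definitions of~\cite{LAR} in the amended form given in
\cite[Section~2]{Saw1}.

\begin{definition}[Signature]
A \emph{signature} consists of countable sets of variables, constants, function
symbols and relation symbols, the last containing $=$. Each variable and each
constant has type $\agt$ or $\obj$, and there are infinitely many variables of
each of these types. Each function symbol has value type $\agt$ or $\obj$. Each
argument place of a function or relation symbol has type $\agt$, $\obj$ or
$\agtobj$. The two places of $=$ have type $\agtobj$.
\end{definition}

\begin{definition}[Language]
A \emph{term} is a variable, a constant, or a compound term
$f(t_1,\dots,t_n)$, whose type is the value type of $f$. The \emph{formulas}
are given by
\[
\varphi ::= Q(t_1,\dots,t_n)\mid\neg\varphi\mid\varphi\land\varphi
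\mid K_t\varphi\mid\forall x\varphi,
\]
where $Q$ is a relation symbol, possibly $=$, and $t$ is a term of type $\agt$.
An argument place of type $\agt$ or $\obj$ accepts the terms of that type, and
one of type $\agtobj$ accepts all terms.
\end{definition}

We abbreviate $\neg(\varphi\land\neg\psi)$ by $\varphi\to\psi$,
$\neg\forall x\neg\varphi$ by $\exists x\varphi$, and $\neg(t=s)$ by $t\neq s$.
The formula $\varphi(y/z)$ results from putting the variable $y$ for the free
occurrences of $z$ in $\varphi$, including those in the indices of modal
operators. As in~\cite{LAR,Saw1}, this notation presupposes that \emph{$y$ and
$z$ have the same type} and that $y$ is not bound in $\varphi$.

\begin{definition}[Model and Validity]
A \emph{frame} consists of disjoint non-empty sets $D_{\agt}$ and $D_{\obj}$
with union $D_{\agtobj}$, a non-empty set $W$ of worlds, and a relation
$R_i\subseteq W\times W$ for each $i\in D_{\agt}$. A \emph{model} $M$ adds an
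interpretation $I$ that gives, at each world $w$, an element $I(a,w)$ to each
constant $a$, a function $I(f,w)$ to each function symbol $f$, and a relation
$I(Q,w)$ to each relation symbol $Q$. These respect the types, and $I(=,w)$ is
the identity relation. A \emph{valuation} $v$ sends each variable of type
$\tau$ into $D_\tau$. The denotation $t^{w,v}$ of a term $t$ is computed from
$v$ and $I(\cdot,w)$ as in first-order logic. We put
\begin{align*}
M,w\models_v Q(t_1,\dots,t_n)
&\quad\text{iff}\quad\langle t_1^{w,v},\dots,t_n^{w,v}\rangle\in I(Q,w),\\
M,w\models_v K_t\varphi
&\quad\text{iff}\quad M,w'\models_v\varphi
\text{ whenever }\langle w,w'\rangle\in R_{t^{w,v}}.
\end{align*}
The clauses for $\neg$, $\land$ and $\forall$ are classical, with a variable of
type $\tau$ ranging over $D_\tau$. A formula is \emph{valid} if it is satisfied
for all $M$, $w$ and $v$.
\end{definition}

The system $\HK$ is shown in Table~\ref{tab:HK}. A formula is \emph{provable}
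if it is obtained from axioms by finitely many applications of the rules.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\multicolumn{2}{l}{\textbf{Axioms}}\\
 & all instances of propositional tautologies\\
$\ax{UE}$ & $\forall x\varphi\to\varphi(y/x)$\\
$\ax{Id}$ & $t=t$\\
$\ax{PS}$ & $x=y\to(\varphi(x/z)\to\varphi(y/z))$\\
$\exists\ax{Id}$ & $a=a\to\exists x(x=a)$\\
$\ax{DD}$ & $x\neq y$, where $x$ and $y$ have different types\\
$\ax{K}$ & $K_t(\varphi\to\psi)\to(K_t\varphi\to K_t\psi)$\\
$\ax{BF}$ & $\forall xK_t\varphi\to K_t\forall x\varphi$,
  where $x$ does not occur in $t$\\
$\ax{KNI}$ & $x\neq y\to K_t\,x\neq y$\\
\midrule
\multicolumn{2}{l}{\textbf{Rules}}\\
$\ax{MP}$ & from $\varphi$ and $\varphi\to\psi$ to $\psi$\\
$\ax{KG}$ & from $\varphi$ to $K_t\varphi$\\
$\ax{UG}$ & from $\varphi\to\psi$ to $\varphi\to\forall x\psi$,
  where $x$ is not free in $\varphi$\\
\bottomrule
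\end{tabular}
\caption{The system $\HK$. Here $x,y,z$ are variables, $a$ is a constant and
$t$ is a term.}
\label{tab:HK}
\end{table}

\section{Semantic Incompleteness of $\HK$}\label{sec:proof}

Fix any signature with a constant $c$ and a unary relation symbol $P$ such that
$P(c)$ is a formula. The validity of~\eqref{eq:target} is immediate.

\begin{proposition}\label{prop:valid}
For every variable $x$ such that $P(x)$ is a formula,
$x=c\to(P(x)\to P(c))$ is valid.
\end{proposition}

\begin{proof}
If $v(x)=I(c,w)$ and $v(x)\in I(P,w)$, then $I(c,w)\in I(P,w)$.
\end{proof}

For unprovability we use the following assignment.

\begin{definition}[Truth Assignment]\label{def:h}
For an atomic formula $\alpha$, let $h(\alpha)=0$ if
\begin{itemize}
\item[(i)] $\alpha$ is the formula $P(c)$, or
\item[(ii)] $\alpha$ is an equation between two variables of different types,
\end{itemize}
and let $h(\alpha)=1$ otherwise. Extend $h$ to all formulas by
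\[
h(\neg\varphi)=1-h(\varphi),\qquad
h(\varphi\land\psi)=h(\varphi)\,h(\psi),\qquad
h(\forall x\varphi)=h(K_t\varphi)=h(\varphi).
\]
\end{definition}

Thus $\to$ has its usual truth table, and $h(\exists x\varphi)=h(\varphi)$.
Clause~(i) refutes~\eqref{eq:target}, and clause~(ii) is there to satisfy
$\ax{DD}$. Neither clause distinguishes between variables of the same type.

\begin{proposition}\label{prop:subst}
If $y$ and $z$ are variables of the same type, then
$h(\varphi(y/z))=h(\varphi)$.
\end{proposition}

\begin{proof}
The substitution fixes relation symbols and constants, turns variables into
variables of the same type, and turns compound terms into compound terms. So an
atomic subformula falls under (i) or (ii) after the substitution exactly when
it did before. The connectives are unchanged, and $h$ depends on nothing else.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
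Every formula provable in $\HK$ has value $1$ under $h$.
\end{theorem}

\begin{proof}
We check the axioms and rules of Table~\ref{tab:HK}.
\begin{itemize}
\item Tautologies have value $1$ and $\ax{MP}$ preserves value $1$, because $h$
obeys the truth tables.
\item Each of $\ax{K}$, $\ax{BF}$ and $\ax{KNI}$ is an implication whose two
sides have the same value, because $h$ ignores $\forall x$ and $K_t$. By
Proposition~\ref{prop:subst}, so are $\ax{UE}$ and the consequent of $\ax{PS}$.
Hence these five axioms have value $1$.
\item The atoms $t=t$ and $x=a$, with $a$ a constant, fall under neither (i)
nor (ii). Hence $\ax{Id}$ and $\exists\ax{Id}$ have value $1$. By (ii), so does
$\ax{DD}$.
\item In $\ax{KG}$ and $\ax{UG}$, the conclusion has the same value as the
premise.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Unprovability]\label{thm:main}
For every variable $x$ such that $P(x)$ is a formula, $\HK$ does not prove
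$x=c\to(P(x)\to P(c))$.
\end{theorem}

\begin{proof}
The atoms $x=c$ and $P(x)$ have value $1$, and $P(c)$ has value $0$. So the
formula has value $0$, and Theorem~\ref{thm:sound} applies.
\end{proof}

Theorem~2 of~\cite{Saw1} is the case in which $x$ and $c$ have the same type
and the argument place of $P$ has type $\agtobj$.

\begin{corollary}[Semantic Incompleteness]\label{cor:main}
Over any signature with a constant and a unary relation symbol applicable to
it, some valid formula is not provable in $\HK$.
\end{corollary}

\begin{proof}
Take $x$ of the same type as $c$ in Proposition~\ref{prop:valid} and
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The assignment $h$ does not arise from any of the non-standard models
of~\cite{Saw1}. In those models $c$ always denotes some individual of its type,
so they satisfy $\forall xP(x)\to P(c)$ when $x$ and $c$ have the same type.
This valid formula has value $0$ under $h$, so it too is unprovable in $\HK$.
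\end{remark}

\begin{remark}
Theorems~\ref{thm:sound} and~\ref{thm:main} remain true if we add any axioms
that become tautologies when their quantifiers and modal operators are deleted,
since such axioms have value~$1$. Examples are the usual schemes
\[
K_t\varphi\to\varphi,\qquad
K_t\varphi\to\neg K_t\neg\varphi,\qquad
K_t\varphi\to K_tK_t\varphi,\qquad
\neg K_t\varphi\to K_t\neg K_t\varphi,
\]
with or without universal quantifiers in front. This argument does not cover
axioms asserting that there are two distinct individuals of one type.
\end{remark}

\begin{remark}
Incompleteness holds over every signature with a constant or a function symbol,
even if $=$ is the only relation symbol. Such a signature has a term $s$ that
is not a variable. In Definition~\ref{def:h}, replace (i) by ``$\alpha$ is an
equation with a non-variable term on the left and a variable on the right''.
The proofs of Proposition~\ref{prop:subst} and Theorem~\ref{thm:sound} apply
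word for word, and the valid formula $x=s\to s=x$ has value~$0$.
\end{remark}

\section{Conclusion}

We have derived Sawasaki's incompleteness theorem from one truth assignment.
Since $\ax{UE}$ and $\ax{PS}$ only put variables for variables of the same
type, nothing in $\HK$ prevents $P(c)$ from being false while $x=c$ and $P(x)$
are true.

We have not addressed the problem, raised in~\cite{Saw1}, of finding a sound
and complete Hilbert-style system for this logic. The assignment does give a
quick necessary test for candidates: over a signature in which $P(c)$ is a
formula, a complete system must have an axiom of value $0$ or a rule that fails
to preserve value $1$.

\begin{thebibliography}{9}

\bibitem{FTV}
M.~Fitting, L.~Thalmann and A.~Voronkov (2001):
Term-Modal Logics. \emph{Studia Logica} 69, pp.~133--169.

\bibitem{HA}
D.~Hilbert and W.~Ackermann (1928):
\emph{Grundz\"uge der theoretischen Logik}. Springer.

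\bibitem{HC}
G.~E.~Hughes and M.~J.~Cresswell (1996):
\emph{A New Introduction to Modal Logic}. Routledge.

\bibitem{LAR}
A.~Occhipinti Liberman, A.~Achen and R.~K.~Rendsvig (2020):
Dynamic Term-modal Logics for First-order Epistemic Planning.
\emph{Artificial Intelligence} 286, 103305. arXiv:1906.06047.

\bibitem{Saw1}
T.~Sawasaki (2024):
Semantic Incompleteness of Liberman et al.\ (2020)'s Hilbert-style System for
Term-modal Logic $\mathbf{K}$ with Equality and Non-rigid Terms.
In \emph{Non-Classical Logics 2024 (NCL'24)}, EPTCS. arXiv:2501.00486.

\bibitem{Saw2}
T.~Sawasaki (2025):
Semantic Incompleteness of Liberman et al.\ (2020)'s Hilbert-style Systems for
Term-modal Logics with Equality and Non-rigid Terms.
\emph{Bulletin of the Section of Logic} 54(2), pp.~207--226.
doi:10.18778/0138-0680.2025.07.

\bibitem{Thalmann}
L.~Thalmann (2000):
\emph{Term-Modal Logic and Quantifier-free Dynamic Assignment Logic}.
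Ph.D.\ thesis, Uppsala University.

\end{thebibliography}
\end{document}
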